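# Online Optimal Control with Predictions beyond the Controllability Index: The Exact Lookahead Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies online control of a known linear system with time-varying convex costs, when the next $W$ stage costs are predicted exactly. Li, Chen and Li bounded the dynamic regret by an exponential in $W/p$, where $p$ is the controllability index. We ask which property of a given system really sets this rate. We define a number $\rho$ by a frequency-domain test on the system and the curvature bounds. A model predictive controller has regret $O(\rho^{2W})$ on any number of copies of the system, and every online algorithm has regret $\Omega(\rho^{2W})$ on four copies. For costs with condition number $\kappa$, the time constant $1/\log(1/\rho)$ equals $\Lambda\sqrt\kappa+O(1)$, where $\Lambda$ is a peak speed of the frequency response. The controllability index of a single-input system bounds only the average speed. For a chain of $p$ integrators, the time constant is $O(p^2\sqrt\kappa)$, whereas the bound of Li, Chen and Li is exponential in $p$. Moving one pole from $1$ to $-1$ improves their bound, yet raises the true time constant to at least $2^{p-1}\sqrt{\kappa/p}$.

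## 1 Introduction

We consider a controller that steers a system $x_{t+1}=Ax_t+Bu_t$ for $N$ steps and pays $f_t(x_t)+g_t(u_t)$ at step $t$. The dynamics are known, but the costs are visible only $W$ steps ahead. A designer has one particular plant in hand and needs to know how much forecast that plant requires.

Li, Chen and Li [1], building on [2], gave a nonasymptotic answer. Their receding horizon triple momentum method multiplies the regret of any initial controller by at most
$$\zeta^2\big(1-\zeta^{-1/2}\big)^{2\lfloor (W-1)/p\rfloor}.\tag{1}$$
Here $p$ is the controllability index and $\zeta$ is a condition number of the problem in canonical coordinates. They interpret $p$ as a measure of agility, and they prove a nearly matching lower bound on one system for each $p$, the cyclic shift. This leaves open whether $(p,\zeta)$ describes other systems correctly, or even ranks them in the right order.

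In online learning, later work treated model predictive control (MPC). For fixed quadratic costs, the rate is governed by the optimal closed-loop matrix [3]. For time-varying costs, there are upper bounds in terms of Riccati solutions [4] and in terms of norms and controllability data [5]. In control, exponential decay of sensitivity is known under general hypotheses [6, 7]. Couthures, Bianchin and Hendrickx [8] compute exact finite-horizon worst cases for LQR with constant weights, maximizing over norm-bounded classes of plants. To our knowledge, the exact rate for a given plant under time-varying convex costs has not been identified.

In this paper, we determine this rate in its dimension-free form, where the costs may couple identical copies of the plant. The upper and lower bounds match up to a constant independent of $W$ and $N$ (Theorems 1 and 2). The rates in [1, 4, 5] are built from quantities that do not change under copying, and no rate of that kind can be smaller than ours. We then give explicit estimates (Theorem 3) and show that $(p,\zeta)$ can misjudge the time constant by a factor exponential in $p$, already for a single copy (Corollary 3).

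Our tools come from robust control. Scaled small-gain tests are exact for time-varying perturbations with memory [9, 10]. Exponential weighting turns such tests into rate certificates [11], including for systems with both growing and decaying modes [12]. Kharitenko and Scherer [13] made the Zames–Falb test exact by passing to copies of the system. We adapt these ideas to the two-point optimality system, whose perturbations are memoryless symmetric Hessians.

**Notations.** $\|\cdot\|$ is the Euclidean or spectral norm, $x\cdot y=x^\top y$, and $[X,Y]_-=XY-YX$. Vectors in $\mathbb C^{n+m}$ have blocks $v^x,v^u$, and matrices have blocks $T_{xx},T_{xu},T_{ux},T_{uu}$. Let $U=\operatorname{diag}(0_n,I_m)$. The constants $c,C>0$ depend only on $A$, $B$ and the curvature bounds, and may change between lines.

## 2 Problem formulation and preliminaries

With $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $x_0=0$, the offline problem is
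$$\min\ J=\sum_{t=0}^{N-1}\big[f_t(x_t)+g_t(u_t)\big]+f_N(x_N)\quad\text{s.t.}\quad x_{t+1}=Ax_t+Bu_t.\tag{2}$$
An online algorithm $\mathcal A$ chooses $u_t$ knowing only the costs with index at most $t+W-1$. Its dynamic regret is $\operatorname{Regret}(\mathcal A)=J(\mathcal A)-J^*$, where $J^*$ is the value of (2).

**Assumption 1.** $(A,B)$ is controllable, $B$ has full column rank, and $A\ne0$.

The case $A=0$ is trivial, since $W=2$ then gives zero regret. The controllability index $p$ is the least integer with $\operatorname{rank}[B,AB,\dots,A^{p-1}B]=n$. We do not require canonical coordinates.

**Assumption 2.** Each $f_t$ is $\mu_f$-strongly convex and $l_f$-smooth, and each $g_t$ is $\mu_g$-strongly convex and $l_g$-smooth, where $0<\mu_f<l_f$ and $0\le\mu_g<l_g$.

The cost class of [1] corresponds to $\mu_g=0$. We call symmetric matrices $Q_t,R_t$ *admissible* if $\mu_fI\le Q_t\le l_fI$ and $\mu_gI\le R_t\le l_gI$.

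**Example 1 (LQ tracking).** Take $f_t(x)=\frac12(x-\theta_t)^\top Q_t(x-\theta_t)$ and $g_t(u)=\frac12u^\top R_tu$ with admissible weights.

**Definition 1 (Copies).** The system with $d$ copies is $(I_d\otimes A,I_d\otimes B)$. Its costs satisfy Assumption 2 and may couple the copies.

Examples are the axes of a vehicle or the units of a homogeneous fleet. None of our constants depends on $d$.

## 3 The lookahead rate and an online algorithm

### 3.1 Problem transformation

Subtracting the optimality conditions of two optimal trajectories with the same costs gives
$$x_{t+1}=Ax_t+Bu_t,\qquad Q_tx_t=\nu_t-A^\top\nu_{t+1},\qquad R_tu_t=-B^\top\nu_{t+1},\tag{3}$$
with admissible weights (see Appendix B). Here $x,u,\nu$ are the differences of the states, inputs and costates. We call a solution of (3) for $0\le t<W$ a *variation* on $[0,W]$, and similarly for other intervals. The value of lookahead depends on how slowly a variation can decay.

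We view (3) as a perturbation of the problem with midpoint weights. Let
$$H=\operatorname{diag}\Big(\tfrac{l_f+\mu_f}2I_n,\tfrac{l_g+\mu_g}2I_m\Big),\qquad D=\operatorname{diag}\Big(\tfrac{l_f-\mu_f}2I_n,\tfrac{l_g-\mu_g}2I_m\Big).$$
Put $E(\lambda)=[\lambda I-A,\,-B]$ and $Z(\lambda)=E(\lambda)H^{-1}E(1/\lambda)^\top$. Define the rational matrices
$$G(\lambda)=H^{-1}-H^{-1}E(1/\lambda)^\top Z(\lambda)^{-1}E(\lambda)H^{-1},\qquad T=D^{1/2}GD^{1/2}.$$

**Definition 2 (Lookahead rate).** Let $M(r,s)=\sup_{|\lambda|=r}\|e^{sU}T(\lambda)e^{-sU}\|$, which is infinite if the circle contains a pole. The *lookahead rate* and the *time constant* are
$$\rho=\sup\{r\in(0,1):M(r,s)\ge1\text{ for all }s\in\mathbb R\},\qquad \tau=\frac1{\log(1/\rho)}.$$

**Lemma 1.** *The following hold.*

i) *$\gamma:=M(1,0)<1$ and $0<\rho<1$.*

ii) *$T$ has no pole in $\rho\le|\lambda|\le1/\rho$, and $\min_sM(\rho,s)=1$ is attained at some $s_*$.*

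iii) *$\log M(e^{-h},s)$ is jointly convex in $(h,s)$ while $e^{-h}$ ranges over an interval of pole-free radii.*

Thus $1/\tau$ is the largest $h$ in a planar convex set, namely the sublevel set $\{M(e^{-h},s)\le1\}$ in the pole-free strip around $h=0$. The main technical step is that variations decay at the critical rate itself, with no polynomial loss.

**Lemma 2.** *Let $W\ge p+1$. On any number of copies, every variation on $[0,W]$ with $x_0=0$ satisfies $\|u_0\|\le C\rho^W\|x_W\|$.*

### 3.2 Online algorithm design

As in [1], we start from an initialization oracle $\varphi$. This is any controller whose input at time $t$ uses only the costs up to time $t$. Its state $x^\varphi_{t+W}$ can therefore be simulated at time $t$. We use that state as a terminal equality constraint, a classical device in MPC [14].

**Algorithm 1: MPC($\varphi$).** At each time $t=0,\dots,N-1$:

1. If $t+W\le N$, minimize $\sum_{j=t}^{t+W-1}[f_j(x_j)+g_j(u_j)]$ over trajectories from the current state to $x^\varphi_{t+W}$.
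2. Otherwise all remaining costs are known, so solve the rest of (2) from the current state.
3. Apply the first input of the solution.

## 4 Regret upper bounds

**Theorem 1.** *For every number of copies $d\ge1$, all $N,W\ge1$, and every oracle $\varphi$,*
$$\operatorname{Regret}(\mathrm{MPC}(\varphi))\le\min\{1,C\rho^{2W}\}\operatorname{Regret}(\varphi).$$

**An initialization method.** Suppose $f_t,g_t$ have minimizers $\theta_t,\xi_t$. The quantity
$$\mathcal V=\|\theta_0\|^2+\sum_{t=0}^{N-1}\|\theta_{t+1}-A\theta_t-B\xi_t\|^2$$
measures how far they are from forming a trajectory. Fix $L$ with $A-BL$ stable, and let $\varphi_0$ apply $u_t=\xi_t-L(x_t-\theta_t)$ in each copy.

**Corollary 1.** $\operatorname{Regret}(\mathrm{MPC}(\varphi_0))\le C\rho^{2W}\mathcal V$.

## 5 Linear quadratic tracking: a matching fundamental limit

**Theorem 2 (Lower bound).** *There is a constant $N_0$ with the following property. Let $d\ge4$, $W,k\ge1$, $N\ge W+k+N_0$ and $\bar\theta>0$. For every online algorithm $\mathcal A$, there is an LQ tracking problem on $d$ copies with $k$ nonzero targets, each of norm $\bar\theta$, such that*
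$$\mathbb E\operatorname{Regret}(\mathcal A)\ge c\,\rho^{2W}k\bar\theta^2.$$
*The algorithm may be randomized and may know all the weights in advance.*

Taking $k=1$ or $k=N-W-N_0$ and comparing with Corollary 1 gives the minimax regret.

**Corollary 2.** *Let $d\ge4$ and $N\ge2(W+N_0)$. The minimax regret is $\Theta(\rho^{2W}V)$ over costs with $\mathcal V\le V$. It is $\Theta(\rho^{2W}N\bar\theta^2)$ over costs with $\|\theta_t\|,\|\xi_t\|\le\bar\theta$.*

In general, neither the copies nor the time variation of the weights can be dropped from Theorem 2.

**Proposition 1.** *Let $A=a\in(0,1)$, $B=1$, $\mu_f=\mu_g=1$ and $l_f=l_g=\kappa$. Theorem 1 holds with $a$ in place of $\rho$ if $d=1$. The same is true for every $d$ on LQ tracking problems with constant weights. Nevertheless, $\rho=1-\Theta(\kappa^{-1/2})$ as $\kappa\to\infty$.*

So changing weights can make a few stable scalar plants need far more lookahead together than any one of them needs alone.

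## 6 The role of the controllability index

In this section, $\mu_f=\mu_g=1$ and $l_f=l_g=\kappa>1$. Every class with $\mu_g>0$ lies in such a class after rescaling $x$ and $u$. Now $T=\frac{\kappa-1}{\kappa+1}\Pi$, where
$$\Pi(\lambda)=I-E(1/\lambda)^\top\big(E(\lambda)E(1/\lambda)^\top\big)^{-1}E(\lambda).$$
At $\lambda=e^{i\omega}$, this is the orthogonal projector onto $\ker E(\lambda)$, the space of sinusoidal trajectories of frequency $\omega$. Write $\Pi'$ for its derivative in $\omega$. Then $\|\Pi'\|$ is the speed at which that space turns. Define
$$\Lambda(A,B)=\min_{\sigma\in\mathbb R}\ \max_\omega\ \big\|\Pi'-i\sigma[U,\Pi]_-\big\|.$$
The parameter $\sigma$ shifts the clock of the input against that of the state.

Let $F$ be the closed-loop matrix of the standard LQR with identity weights, and let $\alpha$ be its spectral radius. Let $\alpha_1,\dots,\alpha_q$ be the roots of its minimal polynomial, with multiplicity, and put
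$$b(\lambda)=\prod_{j=1}^q\frac{\lambda-\alpha_j}{1-\bar\alpha_j\lambda}.$$
Feedback preserves the controllability index, so $p\le q\le n$. In particular, $q=p$ for a single input.

**Theorem 3.** *The following hold.*

i) *For every $\kappa>1$,*
$$\rho\le\max\Big\{|\lambda|:|b(\lambda)|\le\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big\},\qquad \tau\le\frac{q\sqrt\kappa}2\cdot\frac{1+\alpha}{1-\alpha}.$$

ii) *$\Lambda>0$, and $\tau=\Lambda\sqrt\kappa+O(1)$ as $\kappa\to\infty$ with $(A,B)$ fixed.*

iii) *$\frac1{2\pi}\int_0^{2\pi}\|\Pi'\|\,d\omega\le q/2$.*

If $b(\lambda)=\lambda^p$, part i) gives the factor $\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^{2W/p}$, which has the shape of the limit in [1]. In general, the Blaschke product of the LQR poles replaces $\lambda^p$. Part iii) is analogous to Spijker's lemma [15]. For a single input, it says that $p$ bounds the average speed, while by part ii) the lookahead is set by a peak speed.

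We now turn to the single-input canonical systems of [1]. Here $A$ is a companion matrix with characteristic polynomial $\chi$, and $B$ is the last unit vector.

**Corollary 3.** *For such a system with $p\ge2$,*
$$\Lambda^2=\min_{\sigma\in\mathbb R}\max_{|\lambda|=1}\left[\frac{p(p^2-1)}{12\,(p+|\chi(\lambda)|^2)}+\frac{p\,|\lambda\chi'(\lambda)-\sigma\chi(\lambda)|^2}{(p+|\chi(\lambda)|^2)^2}\right].\tag{4}$$

i) *If $A$ has spectral radius at most $1$, then $\Lambda^2\ge p(p-1)/12$. Equality holds for the delay line $\chi=\lambda^p$.*

ii) *For the integrator chain $\chi=(\lambda-1)^p$, we have $\Lambda\le1.05\,p$, and $\tau\le1.05\,p^2\sqrt\kappa$ for every $\kappa>1$.*

iii) *For $\chi=(\lambda+1)(\lambda-1)^{p-1}$ and every $\kappa>1$, we have $\tau\ge\tau_0:=2^{p-1}\sqrt{\kappa/p}$. Moreover, Theorem 2 holds on a single copy, with constant weights, when $\rho$ is replaced by $e^{-1/\tau_0}$.*

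For these systems, Lemma 1 of [1] gives $\zeta=\kappa(p+(p+1)\|\chi\|^2)$, where $\|\chi\|$ is the norm of the coefficient vector. The time constant of (1) is asymptotic to $p\sqrt\zeta$. For the integrator chain, $\|\chi\|^2=\binom{2p}p$, so $p\sqrt\zeta\ge p\,2^p\sqrt\kappa$. The system in iii) has the same $p$ and a smaller $\zeta$, because its coefficients are differences of the binomial coefficients whose sums give those of the chain.

Hence, for large $p$, the pair $(p,\zeta)$ ranks these two systems in the wrong order, and the gap between their true time constants is exponential. The table evaluates the formulas at $p=10$.

| $\chi(\lambda)$ | $p\sqrt{\zeta/\kappa}$, from (1) | $\Lambda=\lim\tau/\sqrt\kappa$ |
|---|---|---|
| $\lambda^{10}$ | $\approx46$ | $\approx2.74$ |
| $(\lambda-1)^{10}$ | $\approx14{,}256$ | at most $10.5$ |
| $(\lambda+1)(\lambda-1)^9$ | $\approx3{,}271$ | at least $161$ |

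## 7 Conclusion

We determined the dimension-free minimax rate at which predictions reduce regret for a given linear system. It is a frequency-domain quantity, and the controllability index does not determine it. Several questions remain. For $d\le3$, our rate is in general only an upper bound. We have not tracked how the prefactors depend on the system. Finally, Algorithm 1 solves each window problem exactly, and we do not know whether $\rho$ is attainable with the gradient budget of [1].

# Appendices

Appendices A and B prove Lemmas 1 and 2. Appendices C, D and E prove the three theorems. Appendix F treats the examples.

## A Proof of Lemma 1

By controllability, $E(\lambda)$ has full row rank for every $\lambda$. Hence $Z$ is positive definite on the unit circle, and the nonzero poles of $T$ are exactly the nonzero zeros of $\det Z$. At any other $\lambda\ne0$, direct multiplication gives
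$$w=-G(\lambda)D^{1/2}v\iff E(\lambda)w=0\ \text{ and }\ Hw+D^{1/2}v\in\operatorname{range}E(1/\lambda)^\top.\tag{5}$$
Also $T(1/\lambda)=T(\lambda)^\top$, so $M(1/r,-s)=M(r,s)$. On the unit circle, $G=V(V^*HV)^{-1}V^*$ for any basis matrix $V$ of $\ker E(\lambda)$.

**Fact 1.** *$T_{xu}\not\equiv0$. Moreover, if $T_{uu}$ is constant, then $T_{xu}$ is not a power of $\lambda$ times a constant matrix.*

*Proof.* Take $V$ with blocks $(\lambda I-A)^{-1}B$ and $I$. This shows that $G_{uu}$ is generically invertible and that $G_{xu}=(\lambda I-A)^{-1}B\,G_{uu}$, which proves the first claim. If the second claim failed, then $(\lambda I-A)^{-1}B=\sum_{j\ge0}\lambda^{-j-1}A^jB$ would be a monomial, so $AB=0$. Controllability would make $B$ invertible, and then $A=0$. ∎

**Part i).** On the unit circle, $\|T(\lambda)\|$ is the maximum of $w^*Dw/w^*Hw$ over nonzero $w=(x,u)\in\ker E(\lambda)$. Such a $w$ has $x\ne0$, since $B$ is injective. Thus $w^*(H-D)w\ge\mu_f\|x\|^2>0$. Compactness gives $\gamma<1$, and continuity gives $M(r,0)<1$ for $r$ near $1$.

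It remains to show that the set in Definition 2 is nonempty. Let $m(r)=\sup_{|\lambda|=r}\|T_{xu}(\lambda)\|$. Since $T_{ux}(\lambda)=T_{xu}(1/\lambda)^\top$,
$$M(r,s)<1\ \Longrightarrow\ m(r)<e^s<1/m(1/r).\tag{6}$$
Suppose the set is empty. By symmetry, every $r>0$ then has an $s$ with $M(r,s)<1$. So $T$ has no nonzero poles and is a Laurent polynomial. Its block $T_{uu}$ is bounded, hence constant. By (6), $m(r)m(1/r)<1$ for all $r$. Letting $r\to\infty$ shows that the highest and lowest powers in $T_{xu}$ coincide. This contradicts Fact 1.

**Part ii).** For $r\in(\rho,1)$, choose $s(r)$ with $M(r,s(r))<1$. The function $m$ is bounded below by a positive constant on $[\rho,1/\rho]$, as one sees along a ray that avoids the zeros and poles of $T_{xu}$. So $s(r)$ is bounded, by (6). Therefore $T$ is bounded on $\rho<|\lambda|<1$ and has no pole on $|\lambda|=\rho$. Symmetry covers the rest of the annulus.

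Any limit point $s_*$ of $s(r)$ as $r\downarrow\rho$ satisfies $M(\rho,s_*)\le1$. If $M(\rho,s)<1$ for some $s$, the same would hold for all $r$ near $\rho$, contradicting the definition of $\rho$.

**Part iii).** Let $h(\varsigma),s(\varsigma)$ be affine functions with real coefficients. For each $\omega$, apply the three-lines theorem on $0\le\operatorname{Re}\varsigma\le1$ to
$$e^{s(\varsigma)U}\,T\big(e^{i\omega-h(\varsigma)}\big)\,e^{-s(\varsigma)U}.$$
The imaginary part of $\varsigma$ only rotates $\lambda$ and conjugates by a unitary matrix. Taking the supremum over $\omega$ gives the claim. ∎

## B Proof of Lemma 2

We first justify (3) using the following observation.

**Fact 2.** *If real vectors satisfy $\|v\|\le\|y\|$, then $\Delta y=v$ for some symmetric $\Delta$ with $\|\Delta\|\le1$.*

Indeed, a multiple of a reflection or of the identity works. A $\mu$-strongly convex, $l$-smooth function satisfies
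$$\big\|\nabla f(x)-\nabla f(x')-\tfrac{l+\mu}2(x-x')\big\|\le\tfrac{l-\mu}2\|x-x'\|.$$
So $\nabla f(x)-\nabla f(x')=Q(x-x')$ for some symmetric $Q$ with $\mu I\le Q\le lI$, which gives (3).

Write $w_t=(x_t,u_t)$ and $z_t=(x_t,\nu_t)$. The constants below come from norms of matrices built from $A,B,H,D$, so they do not change under copying.

**Step 1: basic estimates.** If (3) holds on $[a,a+p]$, then
$$\|z_t\|\le C\sum_{j=a}^{a+p}\|x_j\|,\qquad a\le t\le a+p.\tag{7}$$
To see this, let $S$ denote the sum. The inputs are $O(S)$ because $B$ is injective. The costate equation gives $\nu_{a+p-j}=(A^\top)^j\nu_{a+p}+O(S)$ for $0\le j\le p$. The last equation of (3) then gives $B^\top(A^\top)^j\nu_{a+p}=O(S)$ for $0\le j<p$. Controllability yields $\nu_{a+p}=O(S)$, and (7) follows.

Two variations $z,z'$ with the same weights satisfy
$$x_t\cdot\nu'_t-x_{t+1}\cdot\nu'_{t+1}=x_t^\top Q_tx'_t+u_t^\top R_tu'_t.\tag{8}$$
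The right side is symmetric. Hence the Wronskian $\Omega(z,z')=x_t\cdot\nu'_t-x'_t\cdot\nu_t$ does not depend on $t$. Also, $|\Omega(z,z')|\le\|z_t\|\|z'_t\|$.

Consider a variation on $[a,a']$ with $a'-a\ge p$, and let $X^2=\sum_{t=a}^{a'}\|x_t\|^2$. Summing (8) with $z'=z$ and using (7),
$$\mu_fX^2\le x_a\cdot\nu_a-x_{a'}\cdot\nu_{a'}+\mu_f\|x_{a'}\|^2\le C(\|x_a\|+\|x_{a'}\|)X.$$
Using (7) again,
$$\sum_{t=a}^{a'}\|z_t\|^2\le C\big(\|x_a\|^2+\|x_{a'}\|^2\big).\tag{9}$$
The term $\|x_{a'}\|^2$ can be omitted if $x_{a'}\cdot\nu_{a'}\ge\mu_f\|x_{a'}\|^2$.

**Step 2: variations on half-lines.** Extend the given weights to all $t\in\mathbb Z$ by setting $\operatorname{diag}(Q_t,R_t)=H$ outside $0\le t<W$. On any interval of length at least $p$, a variation with prescribed end states exists: take the solution and multipliers of the corresponding quadratic program. Set one end state to zero and send that end to infinity. By (9), a subsequence converges pointwise.

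This gives square-summable *forward* variations $z'$ on $[a,\infty)$ and *backward* variations $z''$ on $(-\infty,a]$, with any prescribed state at time $a$. By (8) and (9), at every time in their domains,
$$\|z'_t\|\le C\|x'_t\|,\quad x'_t\cdot\nu'_t\ge\mu_f\|x'_t\|^2,\qquad \|z''_t\|\le C\|x''_t\|,\quad x''_t\cdot\nu''_t\le0.\tag{10}$$

**Step 3: weighted estimates.** Let $0<\varepsilon\le1$, $r=\rho^{1-\varepsilon}$ and $s=(1-\varepsilon)s_*$. We claim that
$$\sum_{t\ge a}r^{-2(t-a)}\|z'_t\|^2\le\frac C\varepsilon\|x'_a\|^2,\qquad \sum_{t\le a}r^{-2(a-t)}\|z''_t\|^2\le\frac C\varepsilon\|x''_a\|^2.\tag{11}$$
By Lemma 1, $M(r,s)\le\gamma^\varepsilon$, so $1-M(r,s)^2\ge(1-\gamma^2)\varepsilon$.

Consider the forward variation and drop the primes. Extend $w$ to a trajectory on $\mathbb Z$ that rests at zero until time $a-p$ and is then steered to $x_a$ by a fixed linear rule. Set $\nu_t=0$ for $t<a$. Define $y_t=D^{1/2}w_t$, and define $v_t$ by
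$$Hw_t+D^{1/2}v_t=(\nu_t-A^\top\nu_{t+1},\,-B^\top\nu_{t+1}).$$
For $t\ge a$, admissibility gives $\|v^x_t\|\le\|y^x_t\|$ and $\|v^u_t\|\le\|y^u_t\|$. For $a-p\le t<a$, we have $\|v_t\|\le C\|z_a\|$. Moreover, $v_t=0$ for $t<a-p$ and for all large $t$.

Let $\hat y(\lambda)=\sum_ty_t\lambda^{-t}$, and define $\hat v$ similarly. By (5), $\hat y=-T\hat v$ almost everywhere on the unit circle. The right side is analytic near the annulus $\rho\le|\lambda|\le1/\rho$, so the $y_t$ are its Laurent coefficients there. Put $\|y\|_*^2=\sum_tr^{-2(t-a)}\|e^{sU}y_t\|^2$. Parseval's identity on $|\lambda|=r$ shows that $\|y\|_*$ is finite and that
$$\|y\|_*^2\le M(r,s)^2\|v\|_*^2\le M(r,s)^2\big(\|y\|_*^2+C\|z_a\|^2\big).$$
Thus $\|y\|_*^2\le C\|z_a\|^2/\varepsilon$. Since $\rho\le r\le1$ and $|s|\le|s_*|$, (7) and (10) give the first half of (11).

For the second half, steer the backward variation to zero after time $a$ and set $\nu_t=0$ for $t>a$. Then argue on $|\lambda|=1/r$ with scaling $-s$.

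**Step 4: the critical rate.** We combine the two estimates by averaging, as in van Casteren's criterion for power-bounded operators [16]. Let $z'$ be a forward variation on $[1,\infty)$. Let $z''$ be a backward variation on $(-\infty,W]$ with $x''_W=x'_W$. By (10),
$$|\Omega(z',z'')|\ge\mu_f\|x'_W\|^2.$$
On the other hand, Cauchy–Schwarz and (11) with $\varepsilon=1/W$ give
$$W|\Omega(z',z'')|\le\sum_{t=1}^W\|z'_t\|\|z''_t\|\le CW\,r^{W-1}\|x'_1\|\|x'_W\|.$$
Since $r^{W-1}\le\rho^{W-2}$, we obtain $\|z'_W\|\le C\|x'_W\|\le C\rho^W\|x'_1\|$.

**Step 5: conclusion.** Let $z$ be the variation in the lemma, and choose $z'$ with $x'_1=x_1$. Since $x_0=0$, (8) gives $x_1\cdot\nu_1\le0$. Evaluating the Wronskian at times $1$ and $W$, and using (9),
$$\mu_f\|x_1\|^2\le\Omega(z,z')\le\|z_W\|\|z'_W\|\le C\rho^W\|x_W\|\|x_1\|.$$
Finally, $x_1=Bu_0$ and $B$ is injective. ∎

## C Proofs of Theorem 1 and Corollary 1

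Let $x^*$ be the offline optimal trajectory. By strong convexity and optimality, every feasible trajectory satisfies
$$J-J^*\ge\frac{\mu_f}2\sum_t\|x_t-x_t^*\|^2.\tag{12}$$

**Step 1: the algorithm is no worse than its oracle.** At time $t$, join the executed past, the current plan and the remaining trajectory of $\varphi$. The resulting trajectory is a feasible candidate at time $t+1$. The trajectory of $\varphi$ is a candidate at time $0$. Hence all the window problems are feasible, and the total cost of the joined trajectory never increases. This proves $\operatorname{Regret}(\mathrm{MPC}(\varphi))\le\operatorname{Regret}(\varphi)$, which settles $W\le p$.

**Step 2: the loss at one step.** Let $W\ge p+1$, and let $V_t$ be the optimal cost-to-go. As in [4], the regret telescopes into $\sum_t\delta_t$, where
$$\delta_t=f_t(x_t)+g_t(u_t)+V_{t+1}(x_{t+1})-V_t(x_t).$$
If $t+W>N$, then $\delta_t=0$. Otherwise, let $(\bar x,\bar u)$ be the optimal continuation from $x_t$. Add to it a trajectory that starts at zero, applies $u_t-\bar u_t$, and returns to zero in $p$ further steps. The first-order change in cost vanishes by optimality. Smoothness therefore gives $\delta_t\le C\|u_t-\bar u_t\|^2$.

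The plan minus $(\bar x,\bar u)$ is a variation on $[t,t+W]$ with zero initial state. By Lemma 2,
$$\|u_t-\bar u_t\|\le C\rho^W\|x^\varphi_{t+W}-\bar x_{t+W}\|.$$
Next, $\bar x-x^*$ is the state of a variation on $[t,N]$ with terminal costate $\nabla f_N(\bar x_N)-\nabla f_N(x_N^*)$. By the remark after (9), $\|\bar x_{t+W}-x^*_{t+W}\|\le C\|x_t-x_t^*\|$. Thus
$$\delta_t\le C\rho^{2W}\big(\|x^\varphi_{t+W}-x^*_{t+W}\|^2+\|x_t-x_t^*\|^2\big).$$
Summing over $t$ and applying (12) and Step 1 proves Theorem 1. ∎

For Corollary 1, the error $e_t=x_t-\theta_t$ of $\varphi_0$ satisfies $e_0=-\theta_0$ and
$$e_{t+1}=(A-BL)e_t-(\theta_{t+1}-A\theta_t-B\xi_t).$$
Stability gives $\sum_t\|e_t\|^2\le C\mathcal V$. By smoothness, $J(\varphi_0)$ exceeds the sum of the stage minima by at most $C\mathcal V$. That sum is at most $J^*$. ∎

## D Proof of Theorem 2

*Proof idea.* On the critical circle, two frequencies together satisfy both curvature constraints. Placing their real and imaginary parts in four copies makes the constraints hold at every time. The resulting slow variation forces the optimal state to depend on targets beyond the window.

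**Step 1: choose two frequencies.** Consider the compact planar set
$$\mathcal S=\big\{(\|y^x\|^2-\|v^x\|^2,\ \|y^u\|^2-\|v^u\|^2):\ |\lambda|=\rho,\ \|v\|=1,\ y=-T(\lambda)v\big\}.$$
Its convex hull meets the closed positive quadrant. Otherwise, separation gives $a_1,a_2\ge0$ such that the linear form with these coefficients is negative on $\mathcal S$. By compactness, both coefficients can be taken positive. Then $e^{2s}=a_2/a_1$ gives $M(\rho,s)<1$, contradicting Lemma 1.

Start at a point of the intersection and move in the direction $(1,1)$ to the boundary of the convex hull. A boundary point is a convex combination of two points of $\mathcal S$. Absorbing the coefficients into the vectors, we obtain $|\lambda_1|=|\lambda_2|=\rho$ and $v_1,v_2$, not both zero, such that $y_j=-T(\lambda_j)v_j$ satisfy
$$\sum_{j=1}^2\|v_j^x\|^2\le\sum_{j=1}^2\|y_j^x\|^2,\qquad \sum_{j=1}^2\|v_j^u\|^2\le\sum_{j=1}^2\|y_j^u\|^2.\tag{13}$$

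**Step 2: construct the weights.** Put $w_j=D^{-1/2}y_j$. By (5), $E(\lambda_j)w_j=0$, and $Hw_j+D^{1/2}v_j=E(1/\lambda_j)^\top\eta_j$ for some $\eta_j$.

Form real signals $w_t^\circ,y_t^\circ,v_t^\circ,\nu_t^\circ$ on four copies by stacking the real and imaginary parts of $\lambda_j^tw_j$, $\lambda_j^ty_j$, $\lambda_j^tv_j$ and $\lambda_j^{t-1}\eta_j$, for $j=1,2$. Pad with zeros if $d>4$. Then $w^\circ$ is a trajectory, and
$$Hw_t^\circ+D^{1/2}v_t^\circ=(\nu_t^\circ-A^\top\nu^\circ_{t+1},\,-B^\top\nu^\circ_{t+1}).$$
Both frequencies have modulus $\rho$, so by (13) each block of $v_t^\circ$ is no longer than the corresponding block of $y_t^\circ$. Fact 2 gives a symmetric block-diagonal contraction $\Delta_t$ with $\Delta_ty_t^\circ=v_t^\circ$. The weights $\operatorname{diag}(Q_t,R_t)=H+D^{1/2}\Delta_tD^{1/2}$ are admissible, and $z^\circ$ solves (3) with them.

By (13), $w^\circ\ne0$, and so $x^\circ\ne0$. After normalization, with $r=\rho$,
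$$\|x_t^\circ\|=r^t,\qquad \|z_t^\circ\|\le Cr^t.\tag{14}$$
The remaining steps apply to any variation satisfying (14) with $0<r<1$.

**Step 3: the effect of one target.** Use these weights in Example 1. Fix $j\in\mathcal J=\{W+p,\dots,W+p+k-1\}$. Let $z^{(j)}$ be the optimal state and costate when the only nonzero target is $\theta_j=\bar\theta r^{-j}x_j^\circ$. We take $N_0\ge p$, so that $j<N$.

Comparison with the zero trajectory gives $\|x_N^{(j)}\|\le C\bar\theta$, and $\nu_N^{(j)}=Q_Nx_N^{(j)}$. Hence $\Omega_t=x_t^{(j)}\cdot\nu_t^\circ-x_t^\circ\cdot\nu_t^{(j)}$ satisfies $|\Omega_N|\le C\bar\theta r^N$. The computation behind (8) now gives $\Omega_t-\Omega_{t+1}=x_t^\circ\cdot Q_t\theta_t$. Thus, for $t\le j$ and $N_0$ large enough,
$$\Omega_t\ge\mu_f\bar\theta r^j-C\bar\theta r^N\ge\tfrac12\mu_f\bar\theta r^j.$$
At $t=j-W$, (14) gives $\|z^{(j)}_{j-W}\|\ge c\bar\theta r^W$. Applying (7) on $[j-W-p,j-W]$,
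$$\sum_{t\le j-W}\|x_t^{(j)}\|^2\ge c\,\bar\theta^2r^{2W}.\tag{15}$$

**Step 4: random signs.** Use all $k$ targets, multiplied by independent uniform signs $\epsilon_j$. By linearity, $x^*=\sum_j\epsilon_jx^{(j)}$. The algorithm's state $x_t$ does not depend on the signs with $j\ge t+W$. Therefore
$$\mathbb E\|x_t-x_t^*\|^2\ge\sum_{j\in\mathcal J,\ j\ge t+W}\|x_t^{(j)}\|^2.$$
Sum over $t$ and apply (12) and (15). The expected regret is at least $ck\bar\theta^2r^{2W}$, so some choice of signs attains this value. ∎

## E Proof of Theorem 3

A nontrivial projector $\Pi$ is unitarily equivalent to $\left(\begin{smallmatrix}I&X\\0&0\end{smallmatrix}\right)$. The singular value decomposition of $X$ gives
$$\|\Pi\|^2=1+\|\Pi-\Pi^*\|^2,\qquad \|2\Pi-I\|=\|\Pi\|+\|\Pi-\Pi^*\|.\tag{16}$$

**Part i).** Let $P$ and $L$ be the Riccati solution and the gain of the standard LQR, so that $F=A-BL$. Define
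$$Y(\lambda)=\left[\binom{I}{-L}(\lambda I-F)^{-1}B+\binom0I\right](I+B^\top PB)^{-1/2}.$$
Its columns lie in $\ker E(\lambda)$. With $x_+=Ax+Bu$, the Riccati equation says
$$\|x\|^2+\|u\|^2+x_+^*Px_+-x^*Px=(u+Lx)^*(I+B^\top PB)(u+Lx).$$
If $x_+=\lambda x$ with $|\lambda|=1$, the two terms in $P$ on the left cancel. So $Y(\lambda)$ is an isometry onto $\ker E(\lambda)$ on the unit circle. Hence $\Pi(\lambda)=Y(\lambda)Y(1/\lambda)^\top$ as rational functions.

It follows that $b\,(2\Pi-I)$ is analytic on the closed unit disc. It is unitary on the circle, so the maximum principle gives
$$\|2\Pi(\lambda)-I\|\le1/|b(\lambda)|,\qquad|\lambda|\le1.\tag{17}$$
By (16), $\|\Pi\|\le\frac12(|b|+|b|^{-1})$. If $|b|>\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ on a circle of radius $r<1$, then $\|\Pi\|<\frac{\kappa+1}{\kappa-1}$ there, so $M(r,0)<1$. This proves the first bound.

Let $\beta=\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^{1/q}$. If $|b(\lambda)|\le\beta^q$, then some factor of $b$ has modulus at most $\beta$. This forces $|\lambda|\le\frac{\alpha+\beta}{1+\alpha\beta}$. Therefore
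$$\frac1{2\tau}\ge\frac{1-\rho}{1+\rho}\ge\frac{1-\alpha}{1+\alpha}\cdot\frac{1-\beta}{1+\beta}.$$
By concavity of $\tanh$, we have $\frac{1-\beta}{1+\beta}=\tanh\big(q^{-1}\operatorname{artanh}\kappa^{-1/2}\big)\ge1/(q\sqrt\kappa)$. This proves the second bound.

**Part ii).** Uniformly in $\omega$,
$$e^{sU}\Pi(e^{i\omega-h})e^{-sU}=\Pi+ih\Pi'+s[U,\Pi]_-+O(h^2+s^2),$$
where the right side is evaluated at $e^{i\omega}$. The constant term is Hermitian and the linear term is skew-Hermitian. Let
$$\mathcal N(h,s)=\max_\omega\|ih\Pi'+s[U,\Pi]_-\|,\qquad \Phi(h,s)=\log\max_\omega\|e^{sU}\Pi(e^{i\omega-h})e^{-sU}\|.$$
By (16),
$$\Phi(h,s)=2\mathcal N(h,s)^2+O\big((|h|+|s|)^3\big).\tag{18}$$

The seminorm $\mathcal N$ is a norm. Suppose $\mathcal N(h,s)=0$. If $h\ne0$, then $\Pi_{uu}$ is constant and $ih\Pi'_{xu}=s\Pi_{xu}$. By periodicity, $\Pi_{xu}$ is then a monomial, contradicting Fact 1. If $h=0$, then $s\Pi_{xu}\equiv0$, so $s=0$. In particular, $\Lambda=\min_s\mathcal N(1,s)>0$.

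The condition $M(e^{-h},s)<1$ is equivalent to $\Phi(h,s)<\log\frac{\kappa+1}{\kappa-1}=2/\kappa+O(\kappa^{-3})$. The function $\Phi$ does not depend on $\kappa$, vanishes at the origin, and is convex on the pole-free strip around $h=0$. By (18) and convexity, the sublevel set within this strip lies between the $\mathcal N$-balls of radii $\kappa^{-1/2}\pm O(\kappa^{-1})$. Since $\min_s\mathcal N(h,s)=|h|\Lambda$, we get $\Lambda/\tau=\kappa^{-1/2}+O(\kappa^{-1})$, as claimed.

**Part iii).** Expand (17) at $\lambda=e^{i\omega-h}$ as $h\downarrow0$. By (16), the left side is $1+2h\|\Pi'\|+O(h^2)$. The right side is $1+h|b'(e^{i\omega})|+O(h^2)$. Thus $\|\Pi'\|\le|b'|/2$. On the unit circle, $|b'|$ is a sum of $q$ Poisson kernels, each with mean $1$. ∎

## F Proofs for the examples

### F.1 Proof of Corollary 3

Here $\ker E(\lambda)$ is spanned by $w(\lambda)=(1,\lambda,\dots,\lambda^{p-1},\chi(\lambda))$. The matrix $\Pi'-i\sigma[U,\Pi]_-$ is unitarily equivalent to the derivative of the orthogonal projector onto
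$$v(\omega)=e^{-i(p-1)\omega/2}e^{-i\sigma\omega U}w(e^{i\omega}).$$
That derivative has squared norm $(\|v\|^2\|v'\|^2-|v^*v'|^2)/\|v\|^4$. Write $v=(X,\psi)$. Then
$$\|X\|^2=p,\qquad X^*X'=0,\qquad \|X'\|^2=\frac{p(p^2-1)}{12}.$$
Also $|\psi|=|\chi|$ and $|\psi'|=|\lambda\chi'-(\sigma+\frac{p-1}2)\chi|$. Substituting and renaming $\sigma$ gives (4).

For constant weights $Q=I$ and $R>0$, and for $\lambda\ne0$, the trajectory $\lambda^tw(\lambda)$ solves (3) with a costate $\lambda^{t-1}\eta$ exactly when $\operatorname{diag}(I,R)w(\lambda)\in\operatorname{range}E(1/\lambda)^\top$. That range is the annihilator of $w(1/\lambda)$. So the condition is the classical symmetric root locus equation
$$p+R\,\chi(\lambda)\chi(1/\lambda)=0.\tag{19}$$

**Part i).** By Jensen's formula, $\log|\chi|$ has mean zero on the unit circle. So $|\chi|\le1$ somewhere, and there the first term of (4) is at least $p(p-1)/12$. For $\chi=\lambda^p$, the choice $\sigma=p$ gives equality.

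**Part ii).** Take $\sigma=p/2$ and write $y=|\lambda-1|$. Then $|\lambda\chi'-\sigma\chi|\le py^{p-1}$. Since $y^{2p-2}\le p+y^{2p}$, the second term of (4) is at most $p^2$. Hence $\Lambda^2\le13p^2/12$.

For the bound on $\tau$, let $\lambda=e^{i\omega-h}$ be a nonzero eigenvalue of $F$. It satisfies (19) with $R=1$, that is,
$$\Big(2\sin\frac{\omega+ih}2\Big)^{2p}=-p.$$
The base has modulus at least $1$, and its argument is an odd multiple of $\pi/(2p)$. Its imaginary part, $2\cos(\omega/2)\sinh(h/2)$, therefore has absolute value at least $\sin\frac\pi{2p}\ge1/p$. So $\sinh(h/2)\ge1/(2p)$, which gives $\frac{1+\alpha}{1-\alpha}\le\sqrt{1+4p^2}$. Theorem 3 i) with $q=p\ge2$ now gives $\tau\le1.05\,p^2\sqrt\kappa$.

**Part iii).** Take $R=\kappa$ and $\lambda=-e^{-h}$. Equation (19) becomes
$$4^p\sinh^2(h/2)\cosh^{2p-2}(h/2)=p/\kappa.$$
It has a root $h>0$. The left side is at least $4^{p-1}h^2$, so $1/h\ge\tau_0$. This root gives a real variation on one copy, with constant weights, that satisfies (14) with $r=e^{-h}\ge e^{-1/\tau_0}$. Steps 3 and 4 of Appendix D give the lower bound. Comparing it with Corollary 1 as $W\to\infty$ gives $r\le\rho$, so $\tau\ge\tau_0$. ∎

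### F.2 Proof of Proposition 1

Appendix C obtains its rate only from Lemma 2, so it suffices to prove that lemma with $a$ in place of $\rho$.

Let $d=1$ and $x_0=0$. By symmetry, assume $u_0\ge0$. Then $x_1\ge0$ and $\nu_1\le-u_0$. If $x_t\ge0$ and $\nu_t\le0$, then (3) gives $\nu_{t+1}\le\nu_t/a$ and $x_{t+1}\ge u_t\ge|\nu_{t+1}|/\kappa$. By induction, $|u_0|\le\kappa a^{W-1}|x_W|$.

For constant weights on $d$ copies, multiply $x,u$ by $R^{1/2}$ and $\nu$ by $R^{-1/2}$. Then diagonalize $R^{-1/2}QR^{-1/2}$ orthogonally. Since $A$ and $B$ are multiples of the identity, (3) splits into scalar systems with input weight $1$ and positive state weights. The same induction gives $\|u_0\|\le\sqrt\kappa\,a^{W-1}\|x_W\|$.

The final assertion follows from Theorem 3 ii). ∎
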